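\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\begin{center}
\Large How often can covariate adjustment reverse a Mann-Whitney effect?\\[0.4cm]
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent The Mann-Whitney effect compares two different patients, and it can favor a treatment that harms the majority (Hand's paradox). A proposed remedy is to compare only patients with equal covariates. We determine how far this adjusted effect can move as covariates are added. Without any distributional assumption, it switches between values of at least $1/2+\eps$ and at most $1/2-\eps$ fewer than $1/(3\eps^2)$ times. The same bound holds in expectation for the patient-specific effect, and the order $\eps^{-2}$ is attained in both cases. For $K$ adjustment steps and $m\ge3$ outcome categories, the largest possible total movement has the exact order $\sqrt{\min(K,\log m)}$. For real-valued outcomes, with ties counted as one half, the patient-specific effect converges almost surely. Its limit is the conditional probability of benefit if the potential outcomes are independent given all covariates. Finally, we characterize by a forbidden tree pattern all bounded comparison rules whose worst-case movement over finite populations is $o(K)$. A rule for prioritized real-valued outcomes has this property if and only if no outcome except the last carries a positive threshold of clinical relevance.
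\end{abstract}

\section{Introduction}

Let $T_1$ and $T_2$ be the outcomes that one patient would have under intervention and under control. Write $h(x,y)=1\{x>y\}+\frac12 1\{x=y\}$. The probability of benefit is $\Psi=\E\, h(T_1,T_2)$. It depends on the joint distribution of the two outcomes, which a randomized trial does not identify. A trial does identify the Mann-Whitney effect $\Phi=\E\, h(T_1,T_2')$, where $T_2'$ belongs to an independent second patient. Hand (1992) observed that $\Phi$ and $\Psi$ can lie on opposite sides of $1/2$.\\

\noindent\emph{Motivation.} Dobler, Schenk and Schmid (2026) introduced a regression model for the Mann-Whitney effect given the covariates of both patients. They evaluate it at equal covariate values and classify patients according to whether the result is above or below $1/2$. They also consider the population average $\tilde\theta$ of these values. They suggest that $\tilde\theta$ mitigates Hand's paradox, and that it approximates $\Psi$ once all covariates related to the outcome are recorded.

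In any study only some covariates are recorded. One therefore needs to know what happens to $\tilde\theta$, and to the classification of a patient, when more are added. Does the effect approach $\Psi$? Can the preferred treatment keep changing? Two familiar quantities mark the extremes. The average difference in means in a randomized trial never changes under adjustment. In an observational study, every added covariate can reverse it (Pearl, 2014).\\

\noindent\emph{Related work.} Fay et al.\ (2018) and Greenland et al.\ (2020) study the discrepancy between $\Phi$ and $\Psi$. Sharp bounds on the probability of benefit, and their tightening by covariates, are given by Fan and Park (2010) and Lu, Ding and Dasgupta (2018). The estimand $\tilde\theta$ is the area under the covariate-adjusted ROC curve of Janes and Pepe (2009). Even and Josse (2025) propose its analogue for hierarchical outcomes as an identifiable substitute for $\Psi$, and Fang et al.\ (2026) develop regression methods for such outcomes. We know of no earlier distribution-free bound on the number of reversals.

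Square-root bounds in the number of steps and in the entropy are known for the variation of martingales (Mertens and Zamir, 1977; Neyman, 2013). They do not apply directly, because the patient-specific effect is not a martingale. The conditional distribution functions are martingales, but they can move by $1/2$ in supremum norm at every step. Our argument uses conditional ranks instead. Its starting point is the concavity that makes the dependence coefficient of Azadkia and Chatterjee (2021) increase when predictors are added. In the absence of ties, it says that the conditional ranks, in reverse order, are self-contracted in $L^2$ in the sense of Daniilidis, Ley and Sabourau (2010).\\

\noindent\emph{Objective and structure of this paper.} Section~\ref{sec:mw} gives distribution-free bounds on the reversals and on the total movement of the adjusted effect, with examples that attain their order. For real-valued outcomes it proves the suggested convergence to $\Psi$ under conditional independence. It also shows that additional covariates can increase the error for any finite number of steps. Section~\ref{sec:rules} decides, for every bounded comparison rule, whether changes of a fixed size can recur arbitrarily often. Section~\ref{sec:disc} is a discussion, and the proofs are in Appendix~\ref{app}. All results concern estimands.

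\section{Mann-Whitney effects under successive adjustment}\label{sec:mw}

\subsection{Fully observable case}

The outcomes take values in $\R^d$, ordered lexicographically. The main case is $d=1$, and ties are allowed. Let $\F_0\subset\F_1\subset\cdots$ be the $\sigma$-fields generated by growing sets of baseline covariates, with $\F_0$ trivial. A step may add any number of covariates of any type. Let $F_{jk}$ be the conditional distribution of $T_j$ given $\F_k$. The \emph{patient-specific effect} and the \emph{adjusted effect} are
\begin{equation}\label{eq:def}
\theta_k=\iint h(x,y)\,F_{1k}(dx)\,F_{2k}(dy),\qquad \tilde\theta_k=\E\,\theta_k .
\end{equation}
Thus $\tilde\theta_0=\Phi$. The \emph{total movement} in $K$ steps is
\[
V_K=\sum_{k=1}^K|\tilde\theta_k-\tilde\theta_{k-1}| .
\]
For a sequence $x=(x_k)$, let $N_\eps(x)$ be the greatest length of a subsequence whose terms are alternately at least $1/2+\eps$ and at most $1/2-\eps$, starting on either side. If $N_\eps(x)\ge1$, the sequence has $N_\eps(x)-1$ reversals of margin $\eps$. Finally, let
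\[
I=\tfrac12\,\E\big\{\KL(F_{1K}\|F_{10})+\KL(F_{2K}\|F_{20})\big\}
\]
be the mutual information between covariates and outcome, averaged over the two treatments.

\begin{theorem}\label{thm:upper}
For every joint distribution of outcomes and covariates, every $\eps>0$ and every $K\ge1$:
\begin{itemize}
\item[(i)] $N_\eps(\tilde\theta)\le 1/(3\eps^2)$ and $\E\, N_\eps(\theta)\le 1/(3\eps^2)$;
\item[(ii)] $V_K\le 2\sqrt{K/3}$;
\item[(iii)] $V_K\le\min(I/2,\,C\sqrt I)$, where $C$ is a universal constant.
\end{itemize}
\end{theorem}

If the outcome has $m$ categories, or if $\F_K$ defines $m$ strata, then $I\le\log m$. In both cases $V_K\le C\sqrt{\log m}$, however many steps are taken.

\begin{remark}
Suppose that covariates are added as long as some candidate changes $\tilde\theta$ by at least $\eps$. By (ii), this stops after at most $4/(3\eps^2)$ additions, whatever the number of candidates.
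\end{remark}

Repeated reversals occur even in small populations.

\begin{example}[Eight patients]
Let eight equally likely patients have
\[
T_1=-1,\ 2,\ -3,\ -4,\ 5,\ 6,\ -7,\ 8,\qquad T_2=-T_1 .
\]
Three binary covariates split this list into halves, quarters and single patients. Then
\[
\Phi=\tfrac{19}{32},\qquad \tilde\theta_1=\tfrac{14}{32},\qquad \tilde\theta_2=\tfrac{20}{32},\qquad \tilde\theta_3=\Psi=\tfrac{16}{32}.
\]
The conclusion changes twice, and $\tilde\theta_2$ is further from $\Psi$ than the unadjusted effect is.
\end{example}

\begin{theorem}\label{thm:lower}
The following hold with $d=1$.
\begin{itemize}
\item[(i)] Let $\psi\in(0,1)$, and let $x_0,\dots,x_{n-1}$ be any numbers with $(\sum_k x_k^2)^{1/2}\le\min(\psi,1-\psi)/6$. There is a distribution with $n$ independent binary covariates and at most $2^{n+1}$ outcome categories such that $\tilde\theta_n=\Psi=\psi$ and $\tilde\theta_k=\Psi+x_k$ for all $k<n$.
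\item[(ii)] For $K\ge1$ and $m\ge3$, the supremum of $V_K$ over distributions with at most $m$ outcome categories lies between two universal positive multiples of $\sqrt{\min(K,\log m)}$.
\item[(iii)] With suprema over all distributions,
\[
\sup N_\eps(\tilde\theta)\ge\frac{1-o(1)}{6\pi\eps^2}\quad(\eps\downarrow0),\qquad
\sup\E\, N_\eps(\theta)\ge\Big\lfloor\frac1{32\eps}\Big\rfloor^2 .
\]
\end{itemize}
\end{theorem}

By (i), every finite pattern of errors $\tilde\theta_k-\Psi$ occurs after rescaling. Part (iii) separates $\theta_k$ from the true conditional probability of benefit, $\E\{h(T_1,T_2)\mid\F_k\}$. The latter is a bounded martingale, so Doob's upcrossing inequality allows it only $O(1/\eps)$ expected reversals. For binary outcomes $h$ is additive and $V_K=0$, which is why (ii) requires $m\ge3$.

\begin{remark}
Movement of order $\sqrt K$ is compatible with standard models. Take an example from Theorem~\ref{thm:lower}(i), scaled so that $|T_j|<1/2$.

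(a) Let $T_2^*$ equal $T_1$ or $1+T_2$ according to an unrecorded fair coin, and put $T_1^*=T_2^*+1$. Every patient gains exactly one unit, and $\tilde\theta_k^*=3/4+\tilde\theta_k/4$.

(b) Put $T_j^*=E_j\exp(MT_j)$ with independent standard exponential $E_1,E_2$. Given a factor that determines $(T_1,T_2)$, this is a Cox model with treatment-by-factor interaction. As $M\to\infty$, each $\tilde\theta_k^*$ tends to $\tilde\theta_k$.
\end{remark}

Nevertheless, the effects settle at the right limit. Let $\F_\infty=\sigma(\bigcup_k\F_k)$, and define $\theta_\infty$ by \eqref{eq:def}.

\begin{theorem}\label{thm:conv}
If $d=1$, then $\theta_k\to\theta_\infty$ almost surely. If, in addition, $T_1$ and $T_2$ are conditionally independent given $\F_\infty$, then
\[
\theta_k\to\E\{h(T_1,T_2)\mid\F_\infty\}\quad\text{almost surely},\qquad \tilde\theta_k\to\Psi .
\]
\end{theorem}

\begin{remark}
The limiting conditional distributions may share atoms. This happens when the covariates determine the outcomes and some patients are unaffected by treatment. The weight $1/2$ for ties is then essential. If $T_1=T_2=U$ is uniform and the covariates are the binary digits of $U$, then $\theta_k=1/2$ for every finite $k$, whatever weight ties receive. The restriction to $d=1$ is also needed. With the same covariates, $T_1=(U,1)$ and $T_2=(U,0)$ give $\theta_k=1/2$ but $\theta_\infty=\Psi=1$.
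\end{remark}

\subsection{The censored case}\label{sec:cens}

If follow-up ends at a horizon $\tau$, one compares the outcomes $\min(T_j,\tau)$. Suppose that treatment is randomized, that censoring is independent of the event time given treatment and $\F_K$, and that the censoring time exceeds $\tau$ with positive conditional probability. Then the distributions of these outcomes given $\F_K$ are identified, and averaging identifies them given each coarser $\F_k$. Theorems~\ref{thm:upper} and~\ref{thm:conv} apply to them without change.

Theorem~\ref{thm:upper} also covers the truncated effect without tie correction that is modeled by Dobler, Schenk and Schmid (2026). Indeed, one more lexicographic coordinate gives
\begin{equation}\label{eq:strict}
1\{x>y\}=h\big((x,0),(y,1)\big),\qquad 1\{x\ge y\}=h\big((x,1),(y,0)\big).
\end{equation}

\section{General comparison rules}\label{sec:rules}

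Let $\mathcal X$ be any set of outcomes. A \emph{comparison rule} is any function $w:\mathcal X^2\to[0,1]$. Define $\theta_k$, $\tilde\theta_k$ and $V_K$ as before, with $w$ in place of $h$. Let $V^w(K)$ be the supremum of $V_K$ over all finite probability spaces. The restriction to finite spaces makes measurability conditions on $w$ unnecessary.

For two patients $u,v$ with potential outcomes $(x_u,y_u)$ and $(x_v,y_v)$, put
\[
s(u,v)=\tfrac12\{w(x_u,y_v)+w(x_v,y_u)\}.
\]
This is the expected result of a trial that randomizes just these two patients. A \emph{$\gamma$-alternating tree of depth $n$} is a family of patients indexed by $u\in\{0,1\}^n$ such that, for some number $a$,
\[
\begin{aligned}
s(u,v)&\ge a+\gamma&&\text{if $u$ and $v$ first differ at an odd position,}\\
s(u,v)&\le a&&\text{if $u$ and $v$ first differ at an even position.}
\end{aligned}
\]
This condition involves no probability distribution. It is the only obstruction to sublinear movement.

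\begin{theorem}\label{thm:rules}
Let $w$ be a comparison rule.
\begin{itemize}
\item[(i)] If, for some $\gamma>0$, there are $\gamma$-alternating trees of every depth, then $V^w(K)\ge\gamma K$ for all $K$.
\item[(ii)] Otherwise $V^w(K)/K\to0$.
\end{itemize}
\end{theorem}

A subsequence of nested covariate sets is again nested. Hence, in case (ii), $N_\eps(\tilde\theta)$ is bounded over all finite populations by a number depending only on $w$ and $\eps$.

Consider now the rule of Buyse (2010) for prioritized outcomes in $\R^d$, with thresholds of clinical relevance $\delta_1,\dots,\delta_d\ge0$. The first coordinate $i$ with $|x_i-y_i|>\delta_i$ decides the comparison: $w=1$ if $x_i>y_i$, and $w=0$ otherwise. If there is no such coordinate, $w=1/2$.

\begin{corollary}\label{cor}
If $\delta_i=0$ for all $i<d$, all bounds of Theorem~\ref{thm:upper} hold for this rule. If $\delta_i>0$ for some $i<d$, then $V^w(K)\ge K/4$, and $N_\eps(\tilde\theta)$ is unbounded over finite populations for every $\eps<1/14$.
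\end{corollary}

\section{Discussion}\label{sec:disc}

For a real-valued outcome, adjustment removes Hand's paradox in the limit, provided that the covariates account for the dependence between the potential outcomes. Before the limit, a richer covariate set need not give a better answer. What is guaranteed is that large reversals are few, both for the population and, in expectation, for the individual patient. The guarantee depends on the comparison rule: one positive threshold on a higher-priority outcome destroys it.

These are worst-case statements. They do not tell whether a particular covariate set suffices, since the remaining movement may be caused by covariates that were never recorded. We have not determined the best constant in Theorem~\ref{thm:upper}(i). For the adjusted effect it lies between $1/(6\pi)$ and $1/3$ as $\eps\downarrow0$. The proof of Theorem~\ref{thm:rules}(ii) uses Ramsey's theorem and gives no useful rate. It remains open whether every three-valued rule in that case satisfies $V^w(K)=O(\sqrt K)$.

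\appendix
\section{Mathematical proofs}\label{app}

Write $\sgn(x,y)=2h(x,y)-1$. Let $A=\pm1$ be a fair coin, independent of outcomes and covariates. Put $W=T_1$ if $A=1$ and $W=T_2$ otherwise. The conditional distribution of $W$ given $\F_k$ is $H_k=(F_{1k}+F_{2k})/2$. Define the conditional rank
\[
R_k=r_k(W),\qquad r_k(x)=\int\sgn(x,y)\,H_k(dy).
\]
Since $\sgn$ is antisymmetric,
\begin{equation}\label{eq:rank}
\E(AR_k\mid\F_k)=\tfrac12\int r_k\,d(F_{1k}-F_{2k})=\theta_k-\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:super}
Let $f$ be a bounded, $\F_j$-measurable random function that is nondecreasing in the outcome. Then $\Gamma_k(f)=\E\{f(W)R_k\mid\F_k\}$, $k\ge j$, is a nonnegative supermartingale. Moreover, $\E(R_j^2\mid\F_j)\le1/3$.
\end{lemma}

\begin{proof}
Symmetrization and monotonicity give
\begin{equation}\label{eq:gini}
\Gamma_k(f)=\tfrac12\iint|f(x)-f(y)|\,H_k(dx)H_k(dy)=\int p_k(t)\{1-p_k(t)\}\,dt,
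\end{equation}
where $p_k(t)=P\{f(W)>t\mid\F_k\}$. Each $p_k(t)$ is a martingale and $p(1-p)$ is concave, which proves the first assertion. For the second, note that
\[
\sgn(x,y)\sgn(x,z)+\sgn(y,x)\sgn(y,z)+\sgn(z,x)\sgn(z,y)\le1,
\]
and integrate all three variables with respect to $H_j$.
\end{proof}

\begin{lemma}\label{lem:alt}
Let $c_k\in\{-1,0,1\}$ be $\F_k$-measurable for $0\le k\le K$, and suppose that the nonzero terms alternate in sign. With $N=\sum_k|c_k|$,
\[
\Big|\E\sum_kc_k\big(\theta_k-\tfrac12\big)\Big|\le\sqrt{\E N/3}.
\]
\end{lemma}

\begin{proof}
Fix $j<K$ and write $\Gamma_k=\Gamma_k(r_j)$. Put $b_k=-c_j\sum_{j<i\le k}c_i$. This variable is $\F_k$-measurable, and it lies in $\{0,1\}$ because the signs alternate. Summation by parts and Lemma~\ref{lem:super} give
\[
-\E\sum_{k>j}c_jc_kR_jR_k=\E\sum_{k>j}(b_k-b_{k-1})\Gamma_k
=\E(b_K\Gamma_K)+\sum_{j<k<K}\E\{b_k(\Gamma_k-\Gamma_{k+1})\}\ge0 .
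\]
Hence $\E(\sum_kc_kR_k)^2\le\sum_k\E(c_k^2R_k^2)\le\E N/3$. By \eqref{eq:rank}, the expectation in the lemma equals $\E(A\sum_kc_kR_k)$. The Cauchy-Schwarz inequality completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
(i) It suffices to consider $k\le K$ for finite $K$. Let $c_k$ be the sign of $\theta_k-1/2$ if $|\theta_k-1/2|\ge\eps$ and this sign differs from the last nonzero $c_j$, or there is none. Put $c_k=0$ otherwise. Then $N=N_\eps(\theta)$, and Lemma~\ref{lem:alt} gives $\eps\,\E N\le\sqrt{\E N/3}$. For $\tilde\theta$, use the corresponding deterministic $c_k$.

(ii) Suppose that $(\tilde\theta_k)$ has $n_+$ maximal runs of increasing steps and $n_-$ maximal runs of decreasing steps, so that $n_++n_-\le K$. Put $c_k=-1$ at the start and $c_k=1$ at the end of each increasing run. By Lemma~\ref{lem:alt}, the total increase is at most $\sqrt{2n_+/3}$. Likewise, the total decrease is at most $\sqrt{2n_-/3}$. The sum is at most $2\sqrt{K/3}$.

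(iii) Assume $I<\infty$, and let $\Delta$ denote increments in $k$. The martingale property gives
\[
\Delta\tilde\theta_k=\E\iint h\,d\Delta F_{1k}\,d\Delta F_{2k}.
\]
Let $t_{jk}=\sup_S|\Delta F_{jk}(S)|$. For $x>x'$, the function $h(x,\cdot)-h(x',\cdot)$ takes values in $[0,1]$. Thus $x\mapsto\int h(x,y)\Delta F_{2k}(dy)$ has oscillation at most $t_{2k}$, and the double integral is at most $t_{1k}t_{2k}$ in absolute value. Pinsker's inequality gives $t_{jk}^2\le\KL(F_{jk}\|F_{j,k-1})/2$. Summing with the chain rule yields $V_K\le I/2$. It remains to show that $V_K^2\le C_0(1+I)$ for a universal $C_0$.

Choose deterministic signs $\xi_k$ with $V_K=\sum_k\xi_k\Delta\tilde\theta_k$, and put $Y_l=\sum_{1\le k\le l}\xi_k\Delta R_k$. By \eqref{eq:rank},
\begin{equation}\label{eq:square}
V_K^2\le\E Y_K^2=\sum_l\E(\Delta R_l)^2+2\sum_l\xi_l\,\E(Y_{l-1}\Delta R_l).
\end{equation}
Pinsker's inequality gives $(\Delta R_l)^2\le2\KL(H_l\|H_{l-1})$, and convexity gives $\E\KL(H_K\|H_0)\le I$. So the first sum is at most $2I$.

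Let $\bar\E$ denote expectation under $P\otimes H_0$. Under this measure the densities $g_k=dH_k/dH_0$ form a nonnegative martingale with $g_0=1$ and $\bar\E(g_K\log g_K)\le I$. Put
\[
y_l=\sum_{1\le k\le l}\xi_k\Delta g_k,\qquad y_l^*=\max_{k\le l}|y_k|,\qquad G_l(t)=\Gamma_l(\sgn(\cdot,t)).
\]
Then $Y_l=\int\sgn(W,t)\,y_l(t)\,H_0(dt)$. By Lemma~\ref{lem:super} and \eqref{eq:gini}, $G_l$ is a supermartingale with values in $[0,1/2]$. Therefore
\[
|\E(Y_{l-1}\Delta R_l)|=|\bar\E\{y_{l-1}(G_l-G_{l-1})\}|\le\bar\E\{y_{l-1}^*(G_{l-1}-G_l)\}.
\]
Since $y_0^*=0$, summation by parts gives
\[
\sum_{l=1}^Ky_{l-1}^*(G_{l-1}-G_l)\le\sum_{l=1}^{K-1}(y_l^*-y_{l-1}^*)G_l\le\tfrac12y_K^* .
\]
With \eqref{eq:square} we obtain $V_K^2\le2I+\bar\E y_K^*$.

By Davis (1970), the expected maximal absolute value of a martingale starting at zero and the expected square root of its sum of squared increments agree up to universal factors. The martingales $y$ and $g-1$ have the same squared increments. Hence $\bar\E y_K^*\le C_1\bar\E\max_kg_k$ for a universal $C_1$. Doob's $L\log L$ inequality gives
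\[
\bar\E\max_kg_k\le2\{1+\bar\E(g_K\log^+g_K)\}\le2(2+I),
\]
which completes the proof.\hfill$\square$\\

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Let $U_1,\dots,U_n$ be independent and uniform on $\{(2i-1)/q-1:1\le i\le q\}$, and let $\F_k=\sigma(U_1,\dots,U_k)$. Let $L\in\{1,\dots,q^n\}$ be the lexicographic position of $U=(U_1,\dots,U_n)$. For a random sign $B$, to be chosen below, put
\[
T_1=BL,\qquad T_2=-BL .
\]
Then $\Psi=P(B=1)$. Let $(B',L')$ be a conditionally independent copy of $(B,L)$ given $\F_k$, and put $\rho_k=\E\{\sgn(L,L')\mid U\}$. Comparing the next digit gives
\begin{equation}\label{eq:rec}
\rho_k=U_{k+1}+\rho_{k+1}/q,\qquad\rho_n=0 .
\end{equation}
The identity $\sgn(BL,-B'L')=\frac12(B+B')+\frac12(B-B')\sgn(L,L')$ shows that
\begin{equation}\label{eq:ex}
\theta_k=P(B=1\mid\F_k)+\tfrac12\E(B\rho_k\mid\F_k).
\end{equation}

(i) Take $q=2$, so that the $e_k=2U_k$ are fair signs, and put $x_n=0$. By \eqref{eq:rec} and \eqref{eq:ex}, it suffices to arrange $P(B=1)=\psi$ and
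\[
\E(Be_k)=\beta_k:=4x_{k-1}-2x_k\qquad(1\le k\le n).
\]
With $p=\min(\psi,1-\psi)$ we have $\|\beta\|_2\le6\|x\|_2\le p$.

Consider the vectors $(\E\{b(e)e_k\})_k$, where $b$ ranges over the odd functions with $|b|\le1$. They form a compact convex set with support function $\alpha\mapsto\E|\sum_k\alpha_ke_k|$. H\"older's inequality and $\E(\sum_k\alpha_ke_k)^4\le3\|\alpha\|_2^4$ show that this is at least $\|\alpha\|_2/\sqrt3$. The set therefore contains $\beta/(2p)$. With the corresponding $b$, choose $B$ so that $\E(B\mid e)=2\psi-1+2p\,b(e)\in[-1,1]$.

(ii) The upper bound follows from Theorem~\ref{thm:upper}. For $m\ge4$, apply (i) with
\[
\psi=\tfrac12,\qquad n=\min(K,\lfloor\log_2m\rfloor-1),\qquad x_k=\frac{(-1)^k}{12\sqrt n},
\]
and let any further covariates be constant. Then $V_K\ge\sqrt n/12$. For $m=3$, let $T_2$ be uniform on $\{0,1,2\}$, let $T_1=T_2+1$ modulo $3$, and let $\F_1=\sigma(T_2)$. Then $V_1=2/3-1/2$.

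(iii) Let $B$ be the sign of $\sum_i(-1)^{i-1}U_i$, with a zero resolved by a fair coin. By symmetry, $\Psi=1/2$ and $\E(BU_i)=(-1)^{i-1}\E|\sum_lU_l|/n$. As $q\to\infty$, equations \eqref{eq:rec} and \eqref{eq:ex} give
\[
\tilde\theta_k-\tfrac12\to(-1)^k\eps_n\quad(k<n),\qquad\eps_n=\frac{\E|S_n|}{2n},
\]
where $S_n$ is a sum of $n$ independent uniform variables on $[-1,1]$. Hence $N_\eps(\tilde\theta)\ge n$ is attainable for every $\eps<\eps_n$. The central limit theorem and uniform integrability give $\eps_n\sim(6\pi n)^{-1/2}$. This proves the first bound.

For the second, assume $r=\lfloor1/(32\eps)\rfloor\ge1$ and take $q=2$. Let $\sigma$ be the first time at which the random walk $\sum_{i\le k}(-1)^{i-1}e_i$ reaches $\pm r$. Choose $B$ with
\[
\E(B\mid e)=\frac1r\sum_{i\le\min(\sigma,n)}(-1)^{i-1}e_i .
\]
According to an unrecorded fair coin, let $(T_1,T_2)$ equal either $(BL,-BL)$ or $(M-B,M+B)$, where $M=2^n+2$. The conditional effect within the second group is $P(B=-1\mid\F_k)$. Combining this with \eqref{eq:ex},
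\[
\theta_k-\tfrac12=\tfrac18\E(B\rho_k\mid\F_k)=\frac1{8r}\sum_{i=k+1}^n(-1)^{i-1}2^{k-i}P(\sigma\ge i\mid\F_k).
\]
For $k<\min(\sigma,n)$, the terms of this sum alternate and decrease in size. The first has size $1/2$ and the second at most $1/4$. Thus $(-1)^k(\theta_k-1/2)\ge1/(32r)\ge\eps$, and $N_\eps(\theta)\ge\min(\sigma,n)$. The expectation of this minimum tends to $r^2$ as $n\to\infty$.\hfill$\square$\\

\noindent\textbf{Proof of Theorem~\ref{thm:conv}.}
Fix rationals $a<b$ and a finite $K$. Put $c_k=-1$ at the first time when $\theta_k\le a$, put $c_k=1$ at the next time when $\theta_k\ge b$, and continue alternately up to time $K$. Lemma~\ref{lem:alt} gives
\[
\tfrac12(b-a)(\E N-1)-\tfrac12\le\sqrt{\E N/3}.
\]
So $\E N$ is bounded uniformly in $K$. Almost surely, every rational interval is crossed finitely often, and $\theta_k$ converges to an $\F_\infty$-measurable limit $\theta^*$.

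Let $S\in\F_j$ and $t\in[-\infty,\infty)$, and put $p_k=P(W>t\mid\F_k)$. For $j\le k\le\infty$, equation \eqref{eq:gini} gives
\[
\E(1_S1\{W>t\}R_k)=\E\{1_S\,p_k(1-p_k)\}.
\]
By martingale convergence, the right side tends to its value at $k=\infty$. The sets $S\cap\{W>t\}$ are closed under intersections, include the whole space, and generate $\F_\infty\vee\sigma(W)$. Their indicators therefore span a dense subspace of the corresponding $L^2$ space. Since $|R_k|\le1$, it follows that $R_k\to R_\infty$ weakly in $L^2$.

Testing against $1_SA$ and using \eqref{eq:rank} gives $\E(1_S\theta^*)=\E(1_S\theta_\infty)$ for all $S\in\bigcup_j\F_j$. Hence $\theta^*=\theta_\infty$. Under conditional independence, $\theta_\infty=\E\{h(T_1,T_2)\mid\F_\infty\}$, and bounded convergence gives $\tilde\theta_k\to\Psi$.\hfill$\square$\\

The proof of Theorem~\ref{thm:rules} uses a standard type of Ramsey statement, which we prove for completeness. The leaves of the $q$-ary tree of depth $n$ are the words in $\{1,\dots,q\}^n$. A \emph{$b$-subtree} keeps the root and exactly $b$ children of every kept inner vertex.

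\begin{lemma}\label{lem:ramsey}
For all $n,r,b$ there is a $q$ with the following property. If the pairs of leaves of the $q$-ary tree of depth $n$ are colored with $r$ colors, then on some $b$-subtree the color of a pair depends only on the position at which the two words first differ.
\end{lemma}

\begin{proof}
First, any $r$-coloring of the single leaves of an $rb$-ary tree is constant on some $b$-subtree. To see this, work upwards and give each vertex a color shared by $b$ of its children.

Second, color with $r$ colors the pairs consisting of one leaf from each of two sufficiently wide trees. Then the coloring is constant between some two $b$-subtrees. Indeed, prune the first tree to width $rb$. Color each leaf of the second tree by its vector of colors with the leaves of the first, and apply the first fact to the second tree. The color now depends only on the leaf in the first tree, so apply the first fact to that tree.

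Now use induction on $n$, the case $n=0$ being trivial. Keep $q_0$ children of the root. Below each, choose a very wide subtree on which the color depends only on the position of the first difference. Apply the second fact in turn to all $\binom{q_0}2$ pairs of these subtrees, ending with width $b$. If $q_0$ is large in terms of $n,r,b$, the pigeonhole principle and Ramsey's theorem give $b$ children with the same internal colors and a single color between them.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:rules}.}
We first note that alternating trees can be \emph{widened}. Divide the positions of a tree of depth $2ln$ into $n$ blocks of length $2l$. In block $i$, let the positions with the parity of $i$ vary and fix the others at zero. Regarding each block as one letter gives a $q$-ary tree of depth $n$, with $q=2^l$, that satisfies the same alternating inequalities.

(i) Take the uniform distribution on the leaves of a $q$-ary alternating tree of depth $K+1$. Let $\F_k$ be generated by the first $k$ letters. Then $\tilde\theta_k=\E\, s(u,v)$, where $u,v$ are conditionally independent copies given $\F_k$. They first differ at position $k+1$ with probability $1-1/q$. Hence $|\Delta\tilde\theta_k|\ge\gamma-2/q$ for all $1\le k\le K$, and $q$ is arbitrary.

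(ii) Suppose that $V^w(K)>\kappa K$ for some $\kappa>0$ and infinitely many $K$. We construct alternating trees of every depth with a common $\gamma$. We first find trees whose leaves are populations, and then replace the populations by single patients.

Let $\mathcal M$ be the set of pairs $\nu=(F,G)$ of finitely supported distributions on $\mathcal X$. Put
\[
s(\nu,\nu')=\tfrac12\iint w\,dF\,dG'+\tfrac12\iint w\,dF'\,dG .
\]
This function is symmetric and affine in each argument. The process $\nu_k=(F_{1k},F_{2k})$ is a martingale in $\mathcal M$, and $\theta_k=s(\nu_k,\nu_k)$.

\emph{Step 1: one interval is crossed often.} For $0\le a<b\le1$, let $\tau_1$ be the first time at which $\theta_k\ge b$, let $\tau_2$ be the next time at which $\theta_k\le a$, and so on. Let $N$ be the number of these times that occur by time $K$, and put $\tau_i=K$ for $i>N$.

Choose an integer $r\ge4/\kappa$, and let $N^{(i)}$ be this count for the interval $[(i-1)/r,i/r]$. On every path,
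\[
\sum_k|\Delta\theta_k|\le\frac{2K}r+\frac1r\sum_{i=1}^rN^{(i)} .
\]
If $V_K>\kappa K$, some interval therefore has $\E N\ge\kappa K/2$. Since $N\le2K$, this implies $P(N\ge\kappa K/4)\ge\kappa/8$. One interval $[a,b]$ serves for infinitely many $K$. Fix it, and put $\eta=(b-a)/5$.

\emph{Step 2: trees of populations.} Let $z\in\{+,-\}^n$. Call an array $(\nu^u)_{u\in\{0,1\}^n}$ in $\mathcal M$ a \emph{$z$-tree} if, whenever $u,v$ first differ at position $k$,
\[
s(\nu^u,\nu^v)\ge b-2\eta\ \text{ if }z_k=+,\qquad s(\nu^u,\nu^v)\le a+2\eta\ \text{ if }z_k=- .
\]

\emph{Claim.} For every $z$ and $p>0$ there are an integer $\ell\ge1$ and $c>0$ with the following property. For every martingale in $\mathcal M$ on a finite probability space with $P(N\ge\ell)\ge p$, there is a random array that is a $z$-tree with probability at least $c$, and each of whose entries has the law of $\nu_\sigma$ for some stopping time $\sigma$.

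The claim is trivial for the empty word. Suppose that it holds for a word $z$ of length $n$, and let $\ell,c$ be the constants for $p=1/2$. We prove it for $(+,z)$ and any $p$. Choose integers $J$ and $J'$ with
\[
\frac{4^n}{J\eta^2}\le\frac{\eta c^2}4,\qquad(1-\eta/8)^{J'}<p,
\]
and put $\ell'=2+2J\ell J'$. Suppose that $P(N\ge\ell')\ge p$. Among the odd numbers $i=1+2J\ell t$, $0\le t<J'$, there is then one with
\begin{equation}\label{eq:survive}
P(N\ge i+2J\ell\mid N\ge i)\ge1-\eta/8 .
\end{equation}
Otherwise the product of these conditional probabilities would be less than $p$.

Generate two copies of the process that agree up to time $\tau_i$ and are conditionally independent afterwards. Let $Q$ be their law given $N\ge i$. Put $\sigma_j=\tau_{i+j\ell}$ and, with primes for the second copy,
\[
S_j=s(\nu_{\sigma_j},\nu'_{\sigma'_j}),\qquad0\le j\le J .
\]
By optional stopping, conditional independence and affinity, $(S_j)$ is a martingale under $Q$. It takes values in $[0,1]$, and $S_0\ge b$. Hence there is a $j<J$ with
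\begin{equation}\label{eq:flat}
\E_Q(S_{j+1}-S_j)^2\le1/J .
\end{equation}
Since $\E_QS_j\ge b$, we also have $Q(S_j\ge b-\eta)\ge\eta$.

Call the history of one copy up to time $\sigma_j$ \emph{good} if, given this history, $N\ge i+(j+1)\ell$ has probability at least $1/2$. By \eqref{eq:survive} and Markov's inequality, a history fails to be good with $Q$-probability at most $\eta/4$. So with $Q$-probability at least $\eta/2$, both histories are good and $S_j\ge b-\eta$.

For each good history, apply the induction hypothesis to the conditional martingale between times $\sigma_j$ and $\sigma_{j+1}$. For any other history, let all $2^n$ entries equal $\nu_{\sigma_j}$. Do this conditionally independently in the two copies, and join the two arrays at a new root. Every entry has the law of the original martingale at a stopping time. With $Q$-probability at least $\eta c^2/2$, both halves are $z$-trees and $S_j\ge b-\eta$.

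Now take one entry from each half. Given the two histories, their $s$-value has the law of $s(\nu_\sigma,\nu'_{\sigma'})$ for stopping times $\sigma\in[\sigma_j,\sigma_{j+1}]$ and $\sigma'\in[\sigma'_j,\sigma'_{j+1}]$ of the respective copies. This variable is a conditional expectation of $S_{j+1}$. By \eqref{eq:flat} and the inequalities of Jensen and Chebyshev, it differs from $S_j$ by more than $\eta$ with $Q$-probability at most $1/(J\eta^2)$. There are $4^n$ such pairs. Hence the joined array is a $(+,z)$-tree with $Q$-probability at least $\eta c^2/4$, and with unconditional probability at least $p\eta c^2/4$.

For $(-,z)$, use the even numbers $i=2+2J\ell t$. Then $S_0\le a$ and $Q(S_j\le a+\eta)\ge\eta$, and the rest is unchanged. This proves the claim. Together with Step 1, it shows that $\mathcal M$ contains $\eta$-alternating trees of every depth.

\emph{Step 3: populations of bounded size.} We use the following theorem of Alon et al.\ (1997). If a class of $[0,1]$-valued functions is not a uniform Glivenko-Cantelli class, then there is a $\gamma>0$ for which arbitrarily large finite sets $D$ have this property: for some level $\alpha$ and every $D'\subset D$, a function in the class is at least $\alpha+\gamma$ on $D'$ and at most $\alpha$ on $D\setminus D'$.

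Suppose that $\{w(\cdot,y):y\in\mathcal X\}$ is not a uniform Glivenko-Cantelli class. Label $2^n$ points of such a set as $x_u$, $u\in\{0,1\}^n$. Choose $y_v$ to select those $x_u$ for which $u$ and $v$ first differ at an odd position. This is a $\gamma$-alternating tree, and the proof is finished. The class $\{w(x,\cdot):x\in\mathcal X\}$ is handled in the same way.

We may therefore assume that both classes are uniform Glivenko-Cantelli classes. Then there is an integer $M$ such that every finitely supported distribution is approximated within $\eta/8$, uniformly over either class, by the empirical distribution of some $M$ points. Replace the two distributions at each leaf $u$ by such empirical distributions, with points $x_u^1,\dots,x_u^M$ and $y_u^1,\dots,y_u^M$. Every value of $s$ changes by at most $\eta/4$, so the trees remain $(\eta/2)$-alternating. The number $M$ does not depend on the tree.

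\emph{Step 4: single patients.} Put $\gamma=\eta/6$ and
\[
s^{ij}(u,v)=\tfrac12\{w(x_u^i,y_v^j)+w(x_v^i,y_u^j)\}.
\]
The value of $s$ between leaves $u$ and $v$ is the average of these $M^2$ numbers. Fix an even $n$, and widen to a $q$-ary tree of depth $n$ with $q$ large. Color a pair of leaves by the matrix $(\lfloor s^{ij}(u,v)/\gamma\rfloor)_{i,j}$. The number of colors depends only on $M$ and $\gamma$. By Lemma~\ref{lem:ramsey}, there is a binary subtree on which all pairs that first differ at position $k$ have the same matrix $(t_k^{ij})$.

For odd $k$, the average of $\gamma(t_k^{ij}-t_{k+1}^{ij})$ over $i,j$ is at least $\eta/2-\gamma=2\gamma$. So some $(i,j)$ satisfies $t_k^{ij}\ge t_{k+1}^{ij}+2$. The triple $(i,j,t_{k+1}^{ij})$ has at most $M^2(1+1/\gamma)$ possible values. One value $(i,j,t)$ therefore occurs for at least $n/\{2M^2(1+1/\gamma)\}$ odd positions $k$.

Keep the branchings at these positions $k$ and at the positions $k+1$, and keep a single child elsewhere. The patients $(x_u^i,y_u^j)$ at the remaining leaves form a $\gamma$-alternating tree with level $(t+1)\gamma$. Its depth tends to infinity with $n$.\hfill$\square$\\

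\noindent\textbf{Proof of Corollary~\ref{cor}.}
Suppose that $\delta_i=0$ for all $i<d$, and write $\delta=(0,\dots,0,\delta_d)$. In the lexicographic order,
\[
w(x,y)=\tfrac12 1\{x>y+\delta\}+\tfrac12 1\{x+\delta\ge y\}.
\]
By \eqref{eq:strict}, $\theta_k$ is the average of two Mann-Whitney effects, each with the same information $I$. The inequality of Lemma~\ref{lem:alt} and the bounds on $V_K$ are preserved by averaging. This proves the first assertion.

Now suppose that $\delta_i>0$ with $i<d$. For $u\in\{0,1\}^n$, put
\[
p_u=\delta_i\sum_{l=1}^n3^{-l}u_l,\qquad q_u=\sum_{l=1}^n(-3)^{-l}u_l .
\]
Let coordinates $i$ and $i+1$ be $(p_u+\delta_i,q_u+\delta_{i+1})$ for $x_u$ and $(p_u,q_u)$ for $y_u$. Let all other coordinates be zero.

If $p_u>p_v$, then $w(x_u,y_v)=1$. In the comparison of $x_v$ with $y_u$, coordinate $i$ is undecided, because $0<\delta_i+p_v-p_u<\delta_i$. Thus $w(x_v,y_u)=1$ if $q_v>q_u$, and $w(x_v,y_u)\le1/2$ otherwise. The inequality $q_v>q_u$ holds exactly when $u$ and $v$ first differ at an odd position. So $s(u,v)=1$ at odd positions and $s(u,v)\le3/4$ at even ones. Theorem~\ref{thm:rules}(i) gives $V^w(K)\ge K/4$.

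Finally, give weight $4/7$ to the population from the proof of Theorem~\ref{thm:rules}(i), and weight $3/7$ to one patient with $w(T_1,T_2)=0$. Let an additional first covariate separate the two groups. The later adjusted effects are alternately at least $4/7-1/q$ and at most $3/7+1/q$. Since $q$ and $K$ are arbitrary, $N_\eps(\tilde\theta)$ is unbounded for every $\eps<1/14$.\hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{Journal of the ACM} 44, 615--631.

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. \emph{Annals of Statistics} 49, 3070--3102.

Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. \emph{Statistics in Medicine} 29, 3245--3257.

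Daniilidis, A., Ley, O. and Sabourau, S. (2010). Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 94, 183--199.

Davis, B. (1970). On the integrability of the martingale square function. \emph{Israel Journal of Mathematics} 8, 187--190.

Dobler, D., Schenk, A. and Schmid, M. (2026). Estimating conditional Mann-Whitney effects using pseudo-observation-based regression. arXiv:2601.15880.

Even, M. and Josse, J. (2025). Rethinking the win ratio: a causal framework for hierarchical outcome analysis. arXiv preprint.

Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory} 26, 931--951.

Fang, X., Cao, Z., Mao, L. and Li, F. (2026). Probabilistic index models for hierarchical survival outcomes. arXiv:2611.31624.

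Fay, M. P., Brittain, E. H., Shih, J. H., Follmann, D. A. and Gabriel, E. E. (2018). Causal estimands and confidence intervals associated with Wilcoxon-Mann-Whitney tests in randomized experiments. \emph{Statistics in Medicine} 37, 2923--2937.

Greenland, S., Fay, M. P., Brittain, E. H., Shih, J. H., Follmann, D. A., Gabriel, E. E. and Robins, J. M. (2020). On causal inferences for personalized medicine: how hidden causal assumptions led to erroneous causal claims about the D-value. \emph{The American Statistician} 74, 243--248.

Hand, D. J. (1992). On comparing two treatments. \emph{The American Statistician} 46, 190--192.

Janes, H. and Pepe, M. S. (2009). Adjusting for covariate effects on classification accuracy using the covariate-adjusted receiver operating characteristic curve. \emph{Biometrika} 96, 371--382.

Lu, J., Ding, P. and Dasgupta, T. (2018). Treatment effects on ordinal outcomes: causal estimands and sharp bounds. \emph{Journal of Educational and Behavioral Statistics} 43, 540--567.

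Mertens, J.-F. and Zamir, S. (1977). The maximal variation of a bounded martingale. \emph{Israel Journal of Mathematics} 27, 252--276.

Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. \emph{Journal of Theoretical Probability} 26, 557--567.

Pearl, J. (2014). Comment: understanding Simpson's paradox. \emph{The American Statistician} 68, 8--13.

\endgroup
\end{document}
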